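# On the limit of the dual entropy-exponential penalty trajectory in semidefinite optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Ferreira, Oliveira and Silva studied the convergence of the dual central path associated with the exponential penalty in semidefinite programming and asked for a characterization of its limit. Under their assumptions (independent constraints, primal and dual strict feasibility), we prove that the limit minimizes over the dual optimal set a convex semialgebraic function built from the data and the primal limit. Under strict complementarity this function is the reciprocal of a smallest eigenvalue or a matrix-fractional function. Otherwise it is the leading coefficient of the value of an explicit parametric linear semidefinite program. The minimizer is unique, and so characterizes the limit, for almost all choices of the constraints that span the directions of the dual optimal set. For the exceptional choices we obtain only a necessary condition. We also show that, unlike in linear programming, the optimal sets alone do not determine the limit. The results apply to the proximal point method with the Kullback–Leibler distance.

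**Keywords** Central path · Exponential penalty · Selection of dual solutions · Generalized proximal point methods · Semidefinite programming

## 1 Introduction

This paper asks which dual solution of a semidefinite programming (SDP) problem is selected by the exponential penalty. Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices, with $X\bullet Y=\operatorname{tr}XY$, and consider the pair

$$(P)\quad \min\{C\bullet X:\ \mathcal AX=b,\ X\succeq0\},\qquad (D)\quad \max\{b^Ty:\ \mathcal A^*y+S=C,\ S\succeq0\}.$$

Our standing assumptions are those of Ferreira, Oliveira and Silva [11]:

(**A1**) the linear map $\mathcal A:\mathbb S^n\to\mathbb R^m$ is onto;

(**A2**) $(P)$ has a feasible $X\succ0$, and $(D)$ has a feasible $S\succ0$.

By A1, a dual point can be identified with its slack $S$. Put $h(X)=X\bullet\ln X-\operatorname{tr}X$ and fix $H\in\mathbb S^n$. For $\mu>0$, the primal and dual central paths are given by

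$$X(\mu)=\operatorname{argmin}\{C\bullet X+\mu(h(X)-H\bullet X):\ \mathcal AX=b,\ X\succeq0\},\qquad S(\mu)=\mu\,(H-\ln X(\mu)).\tag{1}$$

The matrix $S(\mu)$ solves the exponentially penalized dual problem

$$\max\{b^Ty-\mu\operatorname{tr}e^{H-S/\mu}:\ \mathcal A^*y+S=C\}.$$

The choice $H=-I$ gives the entropy-exponential trajectories of [11]. The choice $H=\ln X_0$ gives the path followed by the Kullback–Leibler proximal point method started at $X_0$.

As $\mu\to0$, $X(\mu)$ tends to the minimizer $X^c$ of $h(X)-H\bullet X$ over the primal optimal set [11, Theorems 2.3 and 3.1]. The main theorem of that paper [11, Theorem 2.4] states that $S(\mu)$ converges too, and the characterization of its limit is left there as an open problem.

In linear programming the answer is due to Cominetti and San Martín [7]. The limit is the *centroid* of the optimal face, obtained by maximizing the smallest slack that does not vanish on the whole face, then the next smallest, and so on. It lies in the relative interior of the set of optimal slacks and depends on that set alone. Iusem and Monteiro [16] treated more general penalties and linearly constrained convex programs. For SDP with the logarithmic barrier, the limit is studied in [9,13,20].

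Entropic regularization of SDP has been taken up again by Pavlov, Sturmfels and Telen [19], Lindsey [18], and Chhatoi and Lasserre [6]. Caputo et al. [5] prove subsequential convergence of the dual maximizers for a broad class of regularizers. To our knowledge, no earlier work identifies the dual limit in SDP when the dual solution is not unique.

We construct a convex, semialgebraic, homogeneous *selection function* $q$ from the constraints, $H$ and $X^c$, and we prove three results.

1. For every problem satisfying A1 and A2, the dual limit minimizes $q$ over the dual optimal set (Theorem 2.1). Strict complementarity is not needed. When it holds, minimizing $q$ amounts to one explicit linear SDP (Corollary 2.1).
2. If the dual optimal set has dimension $d\ge1$, its directions are spanned by $d$ constraint matrices. These can be varied without changing $d$, the primal optimal set, the optimal partition or $q$. For almost all choices of them the minimizer of $q$ is unique, so the limit is completely characterized (Theorem 2.2).
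3. Take any compact spectrahedron containing a positive definite matrix. Each of its points, boundary points included, is the dual limit for some problem with that dual optimal set (Theorem 2.3). So no analogue of the centroid can describe the limit in SDP.

When $q$ has several minimizers we do not determine which one is the limit; see Sect. 4.

The difference from linear programming has a simple source. In linear programming the path chooses among optimal slacks through penalty terms that are exponentially small in $1/\mu$. In SDP the eigenvectors of $S(\mu)$ may have to rotate. The cost of this rotation decays only polynomially, and then it decides the choice.

The expression for this cost has the form of the curvature term in second-order perturbation theory for SDP; see Bonnans and Shapiro [4]. That theory concerns smooth perturbations, whereas the entropy is not differentiable at a singular $X^c$. Our genericity proof uses transversality in the manner of Alizadeh, Haeberly and Overton [1] and Bolte, Daniilidis and Lewis [3]. Here the perturbations are chosen so that the dual solution remains nonunique.

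Subsection 1.1 fixes notation and gives a lemma on semialgebraic functions. Section 2 contains the results on the central path, and Sect. 3 applies them to the proximal point method. Section 4 discusses what remains open. The matrix estimates are proved in the Appendix.

### 1.1 Notation and terminology

We write $\mathbb S^n_+$ and $\mathbb S^n_{++}$ for the positive semidefinite and positive definite cones, $\|\cdot\|$ for the Frobenius norm, and $\mathcal L=\operatorname{Im}\mathcal A^*$. For index sets $J,J'$, the corresponding block of $X$ is $X_{JJ'}$, and $X_J=X_{JJ}$. Schur complements, Weyl's monotonicity theorem and Cauchy interlacing are used as in [15].

We shall use the following fact from the proof of [11, Theorem 2.1].

(**F**) If an affine subspace of $\mathbb S^n$ meets $\mathbb S^n_{++}$, then the sum of $h$ and any linear function has a unique minimizer on the intersection of that subspace with $\mathbb S^n_+$, and this minimizer is positive definite.

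For semialgebraic and o-minimal geometry we refer to [2,10]. A function with values in $\mathbb R\cup\{+\infty\}$ is called semialgebraic if the graph of its finite part is semialgebraic. A semialgebraic function of one variable is eventually monotone. If it is eventually positive and finite, it is asymptotic at $+\infty$ to $ct^a$ with $c>0$ and $a\in\mathbb Q$.

We call a function $\ell(t)$ *slow* if $\ell(t)\to\infty$ and $\ell(t)=O(\ln t)$ as $t\to\infty$.

**Lemma 1.1** *Let $g:(0,\infty)^2\to[0,\infty]$ be semialgebraic.*

(i) *The limit $\gamma=\lim_{\ell\to\infty}\lim_{t\to\infty}g(t,\ell)$ exists in $[0,\infty]$, and $g(t,\ell(t))\to\gamma$ for every slow function $\ell(t)$.*

(ii) *Suppose that for each large $\ell$ we have $0<g(t,\ell)<\infty$ for all large $t$. Then there are $\alpha,\beta\in\mathbb Q$ such that $0<\lim_{\ell\to\infty}\lim_{t\to\infty}t^\alpha\ell^{-\beta}g(t,\ell)<\infty$.*

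*Proof* (i) The inner limit exists by monotonicity. It is semialgebraic in $\ell$ by the Tarski–Seidenberg theorem, so the outer limit exists too. Let $J$ be an interval containing $\gamma$ and open in $[0,\infty]$. The function
$$\tau(\ell)=\inf\{s>0:\ g(t,\ell)\in J\text{ for all }t>s\}$$
is semialgebraic and finite for large $\ell$. Hence $\tau(\ell)\le\ell^a$ for some $a$ and all large $\ell$. If $\ell(t)$ is slow, then eventually $t>\ell(t)^a$, and so $g(t,\ell(t))\in J$.

(ii) For each large $\ell$ we have $g(t,\ell)\sim c(\ell)t^{-\alpha(\ell)}$ with $c(\ell)>0$. Some nonzero polynomial $\Pi$ satisfies $\Pi(t,\ell,g(t,\ell))=0$ wherever $g$ is finite, and $\Pi(\cdot,\ell,\cdot)\neq0$ for large $\ell$. Two distinct monomials $t^ig^j$ and $t^{i'}g^{j'}$ of $\Pi(\cdot,\ell,\cdot)$ must have the same order in $t$. Thus $\alpha(\ell)=(i-i')/(j-j')$ takes finitely many values.

Each value is taken on a semialgebraic set, so $\alpha(\ell)$ is eventually a constant $\alpha$. Then $c(\ell)=\lim_{t\to\infty}t^\alpha g(t,\ell)$ is positive and semialgebraic, and hence asymptotic to a positive multiple of some $\ell^\beta$. □

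## 2 The limit of the dual central path

In this section we construct the selection function, prove that the dual limit minimizes it, and study the uniqueness and position of the minimizer.

Primal and dual optimal solutions of maximal rank have orthogonal ranges. After an orthogonal change of basis, these ranges are coordinate subspaces with index sets $B$ and $N$. Let $T$ consist of the remaining indices, and put $R=T\cup N$, $r=|B|$ and $p=|N|$. Every primal solution vanishes outside $B\times B$, and every dual solution vanishes outside $N\times N$. *Strict complementarity* means $T=\varnothing$.

If $N=\varnothing$, the only dual solution is $0$, so we assume $p\ge1$. If $B=\varnothing$, then $b=0$ and A2 gives $T=\varnothing$; blocks with no entries are regarded as zero.

For $S\in\mathbb S^p$, let $\hat S\in\mathbb S^n$ have $N$-block $S$ and zeros elsewhere. Fix $S^0\succ0$ such that $\hat S^0$ is dual optimal. Then $C+\mathcal L=\hat S^0+\mathcal L$, and the dual optimal set is $\{\hat S:S\in\Omega\}$, where
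$$\Omega=(S^0+\mathcal L_0)\cap\mathbb S^p_+,\qquad \mathcal L_0=\{D\in\mathbb S^p:\ \hat D\in\mathcal L\}.$$

The primal solutions are exactly the feasible matrices that vanish outside $B\times B$. By (F), applied in $\mathbb S^r$, the matrix
$$G:=X^c_B$$
is positive definite. The Lagrange condition for $X^c$ says that $H_B-\ln G$ is the $B$-block of an element of $\mathcal L$. Therefore the affine space
$$\mathcal K=\{K\in\mathcal L-H:\ K_B=-\ln G\}\tag{2}$$
is nonempty. Note also that a dual feasible $S$ is optimal if and only if $X^c\bullet S=0$, that is, if and only if $S_B=0$.

We shall compare the two functions
$$E(K)=X^c\bullet K+\operatorname{tr}e^{-K}+h(X^c),\qquad Q(U,M)=\operatorname{tr}(GUM^{-1}U^T)\quad(M\succ0).$$
The first is the Kullback–Leibler distance from $X^c$ to $e^{-K}$. The second is jointly convex and nonincreasing in $M$ for the order $\succeq$, and $Q(\cdot,M)^{1/2}$ is a norm.

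**Lemma 2.1** *There are constants $c,\ell_0>0$ and $\delta_0\in(0,1)$ such that the following hold for every $K\in\mathbb S^n$, with $\delta=E(K)$.*

(i) *We have $\delta\ge\operatorname{tr}e^{-K_R}$. In particular, $\delta>0$ and $K_R\succeq\ln(1/\delta)I$.*

(ii) *If $\delta\le\delta_0$, then $\|K_B+\ln G\|\le c\sqrt\delta$ and $Q(K_{BR},K_R)\le(1+c/\ln(1/\delta))\,\delta$.*

(iii) *If $K_B=-\ln G$, $K_R\succeq\ell I$ with $\ell\ge\ell_0$, and $Q:=Q(K_{BR},K_R)\le1$, then*
$$\delta\le(1+c/\ell+cQ)\,Q+\operatorname{tr}e^{-K_R}.$$

*Proof* See the Appendix. □

From now on we use the parameter $t=1/\mu$ and write
$$K(t)=-\ln X(1/t)=tS(1/t)-H,\qquad \delta(t)=E(K(t)),\qquad \ell_t=\ln(1/\delta(t)).$$

The next proposition includes the convergence statement of [11, Theorem 2.4]. The proof in [11] applies semianalytic curve selection near a point where $\ln X$ need not be analytic. We therefore give an o-minimal argument, of the kind used for central paths by Graña Drummond and Peterzil [12].

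**Proposition 2.1** *The matrix $K(t)$ minimizes $E$ on $t\hat S^0+\mathcal L-H$, and $\delta(t)\to0$ as $t\to\infty$. The paths (1) are definable in the real exponential field, and there is $S^*\in\Omega$ such that $\lim_{\mu\to0}S(\mu)=\hat S^*$.*

*Proof* Write $X=X(1/t)$. The optimality condition in (1) gives $K(t)\in tC+\mathcal L-H=t\hat S^0+\mathcal L-H$. The function $E$ is convex, and $\nabla E(K(t))=X^c-X$ is orthogonal to $\mathcal L$. This proves the first claim.

Since $X\bullet K(t)+\operatorname{tr}X=-h(X)$ and $C\bullet X^c\le C\bullet X$,
$$\delta(t)=(X^c-X)\bullet(tC-H)+h(X^c)-h(X)\le h(X^c)-h(X)-H\bullet(X^c-X).$$
The right side tends to $0$ because $X\to X^c$.

As $X(\mu)$ is bounded for small $\mu$, we have $S(\mu)\succeq-O(\mu)I$. As $\delta(t)$ is also bounded, $X^c\bullet K(t)$ is bounded, so $X^c\bullet S(\mu)\to0$. For a feasible $\bar X\succ0$, the number $(\bar X-X^c)\bullet S(\mu)$ does not depend on $\mu$. Hence $\bar X\bullet S(\mu)$ is bounded. It follows that $S(\mu)$ is bounded as $\mu\to0$ and that its cluster points are dual optimal.

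Finally, the paths are defined by the conditions $\mathcal AX=b$, $S\in C+\mathcal L$ and $X=e^{H-S/\mu}$. Orthogonal diagonalization expresses the matrix exponential through the scalar one. So the paths are definable in the real exponential field, which is o-minimal by Wilkie's theorem [21]. Each entry of $S(\mu)$ is therefore monotone near $0$, and it converges. □

**Definition 2.1** The problem is *flat* if $T=\varnothing$ and some $K\in\mathcal K$ has $K_{BN}=0$. For $\ell>0$ and $S\in\mathbb S^p$, define
$$\rho_\ell(S)=\inf\{Q(K_{BR},M(K,S)):\ K\in\mathcal K,\ M(K,S)\succeq\ell I\},\qquad M(K,S)=\begin{pmatrix}K_T&K_{TN}\\K_{NT}&S\end{pmatrix},\tag{3}$$
with $\inf\varnothing=+\infty$.

By a Schur complement, $\rho_\ell(S)$ is the value of a linear SDP. It is semialgebraic in $(\ell,S)$, nondecreasing in $\ell$, and convex and nonincreasing in $S$.

The block $K_N$ does not occur in (3). Fix $K^0\in\mathcal K$ and a complement $\mathcal Z$ of $\{\hat D:D\in\mathcal L_0\}$ in $\{Z\in\mathcal L:Z_B=0\}$. The infimum in (3) is then unchanged if $K$ is restricted to $K^0+\mathcal Z$.

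**Lemma 2.2**

(i) *For every $\eta>0$ there is $c_\eta$ such that $\|K\|\le\eta\|S\|+c_\eta$ whenever $K\in K^0+\mathcal Z$, $M(K,S)\succ0$ and $Q(K_{BR},M(K,S))\le1$.*

(ii) *If the problem is not flat, there is $\ell_1$ such that $\rho_\ell(S)>0$ for all $\ell\ge\ell_1$ and all $S$.*

*Proof* (i) Otherwise there are such pairs $(K^j,S^j)$ with $\|K^j\|>\eta\|S^j\|+j$. Along a subsequence, $K^j/\|K^j\|\to Z\in\mathcal Z\setminus\{0\}$ and $S^j/\|K^j\|\to S'$.

The inequality $Q(U,M)\le1$ implies $UM^{-1}U^T\preceq G^{-1}$. Hence
$$\begin{pmatrix}G^{-1}&K^j_{BR}\\K^j_{RB}&M(K^j,S^j)\end{pmatrix}\succeq0.$$
Dividing by $\|K^j\|$ and passing to the limit gives $Z+\hat D\succeq0$, where $D=S'-Z_N$. Since $S^0\succ0$, we get $\hat S^0+\theta Z\succeq0$ for small $\theta>0$.

This matrix is dual feasible and has zero $B$-block, so it is optimal. Thus $Z$ vanishes outside $N\times N$, which contradicts $Z\in\mathcal Z\setminus\{0\}$.

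(ii) Suppose that $\rho_\ell(S)=0$. By (i), a minimizing sequence in $K^0+\mathcal Z$ is bounded. Any of its cluster points $K\in\mathcal K$ satisfies $K_{BR}=0$ and $K_T\succeq\ell I$. If $T=\varnothing$, this means that the problem is flat.

Let $T\neq\varnothing$, and suppose that such $K$ exist for arbitrarily large $\ell$. The difference $Z\in\mathcal L$ of two suitable ones has $Z_B=0$, $Z_{BR}=0$ and $Z_T\succ0$. For small $\theta>0$ the $R$-block of $\hat S^0+\theta Z$ is positive definite, because the Schur complement of $\theta Z_T$ in it is $S^0+O(\theta)$. So $\hat S^0+\theta Z$ is a dual solution of rank greater than $p$, which is impossible. □

The next proposition compares $\delta(t)$ with values of (3), with relative error tending to zero.

**Proposition 2.2** *Assume that the problem is not flat. Let $\varepsilon\in(0,1)$, and let $S\in\Omega$ be positive definite. Then, as $t\to\infty$,*
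$$\rho_{\ell_t-1}\big(t(S^*+\varepsilon I)\big)\le(1+o(1))\,\delta(t),\tag{4}$$
$$\delta(t)\le(1+o(1))\,\rho_{\ell_t+\sqrt{\ell_t}}\big(t(1-\varepsilon)S\big).\tag{5}$$

*Proof* Write $\delta=\delta(t)$ and $\ell=\ell_t$, so that $\delta\to0$ and $\ell\to\infty$.

To prove (4), let $K=K(t)$. The matrix $K_B+\ln G$ is the $B$-block of $K-t\hat S^0-K^0\in\mathcal L$, and its norm is $O(\sqrt\delta)$ by Lemma 2.1(ii). Using a fixed linear right inverse of the map $Z\mapsto Z_B$ from $\mathcal L$ onto its image, we find $Z\in\mathcal L$ with
$$Z_B=K_B+\ln G,\qquad \|Z\|=O(\sqrt\delta).$$
Then $K'=K-Z-t\hat S^0$ belongs to $\mathcal K$. We have $(K_N-Z_N)/t\to S^*$, and $K_R\succeq\ell I$ by Lemma 2.1(i). So for large $t$,
$$M':=M\big(K',t(S^*+\varepsilon I)\big)\succeq K_R-Z_R\succeq(1-1/\ell)K_R\succeq(\ell-1)I.$$
The triangle inequality and Lemma 2.1(ii) now give
$$Q(K'_{BR},M')^{1/2}\le(1-1/\ell)^{-1/2}\Big(Q(K_{BR},K_R)^{1/2}+O\big(\sqrt{\delta/\ell}\big)\Big)\le(1+o(1))\sqrt\delta .$$
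This proves (4).

To prove (5), put $\ell'=\ell+\sqrt\ell$ and $v=\rho_{\ell'}(t(1-\varepsilon)S)$. We need only consider large $t$ for which $v<\delta$. By Lemma 2.2(ii), $v>0$. Choose $K\in K^0+\mathcal Z$ feasible in the problem defining $v$, with objective value at most $(1+1/t)v\le1$.

Lemma 2.2(i) gives $\|K\|=o(t)$. Since $S\succ0$, it follows that $K_N+tS\succeq t(1-\varepsilon)S$ for large $t$. The matrix $K''=K+t\hat S$ lies in $t\hat S^0+\mathcal L-H$ and satisfies
$$K''_B=-\ln G,\qquad K''_{BR}=K_{BR},\qquad K''_R\succeq M(K,t(1-\varepsilon)S)\succeq\ell'I.$$
Proposition 2.1 and Lemma 2.1(iii) yield
$$\delta\le E(K'')\le(1+o(1))v+ne^{-\ell'}.$$
As $e^{-\ell'}=\delta e^{-\sqrt\ell}=o(\delta)$, inequality (5) follows. □

**Proposition 2.3** *Assume that the problem is not flat. There are rational numbers $\alpha>0$ and $\beta$ such that*
$$q(S)=\lim_{\ell\to\infty}\ \lim_{t\to\infty}\ t^\alpha\ell^{-\beta}\rho_\ell(tS)\tag{6}$$
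*exists and belongs to $(0,\infty)$ for every $S\in\mathbb S^p_{++}$. The function $q$ is convex, nonincreasing, semialgebraic and positively homogeneous of degree $-\alpha$. Moreover, $t\mapsto\ell_t$ is slow.*

*Proof* Choose $\sigma$ with $\sigma I\succeq S^*+I$. By Lemma 2.2(ii), (4) and monotonicity, for each fixed $\ell\ge\ell_1$ and all large $t$,
$$0<\rho_\ell(t\sigma I)\le2\delta(t).\tag{7}$$
So Lemma 1.1(ii) applies to $g(t,\ell)=\rho_\ell(tI)$ and provides $\alpha,\beta$ with $0<q(I)<\infty$. Since $\delta(t)\to0$, we have $\alpha>0$. Fixing a large $\ell$ in (7) shows that $\delta(t)$ is at least a positive multiple of $t^{-\alpha}$. Hence $\ell_t$ is slow.

By Lemma 1.1(i), the limit (6) exists in $[0,\infty]$ for every $S\succ0$. Rescaling $t$ gives homogeneity. Convexity and monotonicity pass to the limit, and $q$ is semialgebraic by the Tarski–Seidenberg theorem. Finally,
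$$\lambda_{\max}(S)^{-\alpha}q(I)\le q(S)\le\lambda_{\min}(S)^{-\alpha}q(I),$$
so $q(S)$ is positive and finite. □

The exponents $\alpha,\beta$ are determined by the requirement $0<q(I)<\infty$. Thus (6) depends only on $G$ and $\mathcal K$, and makes no reference to the dual path.

**Definition 2.2** The *selection function* $q$ is given on $\mathbb S^p_{++}$ by (6) if the problem is not flat, and by $q(S)=1/\lambda_{\min}(S)$, with $\alpha=1$, if it is flat. We put $q(S)=\lim_{\varepsilon\downarrow0}q(S+\varepsilon I)$ for singular $S\succeq0$, and $q=+\infty$ outside $\mathbb S^p_+$.

On all of $\mathbb S^p_+$ we have $q=\sup_{\varepsilon>0}q(\cdot+\varepsilon I)$. Hence the extended function is lower semicontinuous. It remains positive, convex, nonincreasing, semialgebraic and homogeneous of degree $-\alpha$.

**Theorem 2.1** *Under A1 and A2, for every $H\in\mathbb S^n$, the dual central path converges to a matrix $\hat S^*$ with*
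$$S^*\in\operatorname{argmin}\{q(S):\ S\in\Omega\}.$$

*Proof* Convergence is part of Proposition 2.1. Suppose first that the problem is flat, and take $K\in\mathcal K$ with $K_{BN}=0$. For $S\in\Omega$, Lemma 2.1(i) and Proposition 2.1 give
$$e^{-\lambda_{\min}(K(t)_N)}\le\delta(t)\le E(K+t\hat S)=\operatorname{tr}e^{-K_N-tS}\le p\,e^{\|K\|-t\lambda_{\min}(S)}.$$
Take logarithms, divide by $t$, and use $K(t)_N/t\to S^*$. This gives $\lambda_{\min}(S^*)\ge\lambda_{\min}(S)$, as required.

Now suppose that the problem is not flat, and let $S\in\Omega$ be positive definite. The functions $\ell_t-1$ and $\ell_t+\sqrt{\ell_t}$ are slow and asymptotic to $\ell_t$. Multiplying (4) and (5) by $t^\alpha\ell_t^{-\beta}$ and applying Lemma 1.1(i), we obtain
$$q(S^*+\varepsilon I)\le\liminf_{t\to\infty}t^\alpha\ell_t^{-\beta}\delta(t)\le\limsup_{t\to\infty}t^\alpha\ell_t^{-\beta}\delta(t)\le(1-\varepsilon)^{-\alpha}q(S).$$
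Letting $\varepsilon\downarrow0$ gives $q(S^*)\le q(S)$.

For an arbitrary $S\in\Omega$ and $\theta\in(0,1)$, this inequality and monotonicity give
$$q(S^*)\le q\big((1-\theta)S+\theta S^0\big)\le(1-\theta)^{-\alpha}q(S).$$
Letting $\theta\downarrow0$ finishes the proof. □

Under strict complementarity no limit is needed to compute $q$.

**Corollary 2.1** *Assume that $T=\varnothing$, and let $\mathcal U=\{K_{BN}:K\in\mathcal K\}$.*

(i) *If $0\in\mathcal U$, then $S^*$ maximizes $\lambda_{\min}$ over $\Omega$.*

(ii) *If $0\notin\mathcal U$, then $q(S)=\min_{U\in\mathcal U}\operatorname{tr}(GUS^{-1}U^T)$ for $S\succ0$, and $S^*$ is the $S$-component of a solution of*
$$\min\left\{G\bullet V:\ \begin{pmatrix}V&U\\U^T&S\end{pmatrix}\succeq0,\ \ V\in\mathbb S^r,\ U\in\mathcal U,\ S\in S^0+\mathcal L_0\right\}.\tag{8}$$

*Proof* Part (i) is the flat case. In (ii), we have $\rho_\ell(tS)=t^{-1}\min_{U\in\mathcal U}Q(U,S)$ as soon as $tS\succeq\ell I$. This gives $\alpha=1$, $\beta=0$ and the formula for $q$. By a Schur complement, $q(S)$ is the minimum of $G\bullet V$ over $V\in\mathbb S^r$ and $U\in\mathcal U$ subject to the matrix inequality in (8), whenever $S\succ0$.

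The same holds for singular $S\succeq0$. Indeed, a pair $(V,U)$ feasible for $S$ is feasible for $S+\varepsilon I$. Conversely, if $q(S)<\infty$, the optimal pairs for $S+\varepsilon I$ stay bounded as $\varepsilon\downarrow0$, because $G\succ0$, and their cluster points are feasible for $S$. Now apply Theorem 2.1. □

We turn to uniqueness. Let $d=\dim\mathcal L_0=\dim\Omega\ge1$. After an invertible recombination of the constraints, and up to a constant in the objective, $(P)$ reads
$$\min\{S^0\bullet X_N:\ D_i\bullet X_N=0\ \ (i\le d),\quad A_i\bullet X=b_i\ \ (d<i\le m),\quad X\succeq0\}.\tag{9}$$
Here $\mathbf D=(D_1,\dots,D_d)$ is a basis of $\mathcal L_0$, and no nontrivial combination of the $A_i$ vanishes outside $N\times N$.

For $S'\in\mathbb S^p_{++}$ and $\mathbf D'\in(\mathbb S^p)^d$, let $P(S',\mathbf D')$ be problem (9) with $(S',\mathbf D')$ in place of $(S^0,\mathbf D)$. We keep $H$ fixed, and call the pair *admissible* if this problem satisfies A1 and A2.

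**Theorem 2.2**

(i) *Every pair with $S'\succ0$ and $\mathbf D'$ sufficiently close to $\mathbf D$ is admissible. For every admissible pair, $P(S',\mathbf D')$ has the same primal optimal set, the same partition $B,T,N$ and the same function $q$ as $(P)$. Its dual optimal set corresponds to the $d$-dimensional set $\Omega'=(S'+\operatorname{span}\mathbf D')\cap\mathbb S^p_+$.*

(ii) *There is a Lebesgue null set $\mathcal N\subset(\mathbb S^p)^d$ such that, for every admissible pair with $\mathbf D'\notin\mathcal N$, the function $q$ has exactly one minimizer $S^*$ on $\Omega'$. The dual central path of $P(S',\mathbf D')$ converges to $\hat S^*$.*

*Proof* (i) Surjectivity persists under small changes of $\mathbf D$, and with it strict primal feasibility. By A2, $\hat S^0+\hat D+Z\succ0$ for some $D\in\mathcal L_0$ and $Z\in\operatorname{span}\{A_i\}$. Then $\hat S'+\theta Z\succeq\theta(\hat S^0+\hat D+Z)\succ0$ for small $\theta>0$. This proves admissibility.

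For any admissible pair, the primal solutions are the feasible matrices with $X_N=0$, and this set does not depend on the pair. Let $\hat S'+\hat D+Z$ be a dual solution, with $D\in\operatorname{span}\mathbf D'$ and $Z\in\operatorname{span}\{A_i\}$. Then $Z_B=0$, and $\hat S^0+\theta Z\succeq0$ for small $\theta>0$. The latter matrix is optimal for $(D)$. So $Z$ vanishes outside $N\times N$, and hence $Z=0$. This identifies $\Omega'$ and the partition.

Finally, $G$ is unchanged, and so is the projection of $\mathcal K$ onto the entries outside $N\times N$. Hence flatness, $\rho_\ell$ and $q$ are unchanged.

(ii) Let $f$ be the Fenchel conjugate of $q$. It is semialgebraic. Fix $s>\dim\mathbb S^p$. By cell decomposition [10, Chap. 7], $\operatorname{dom}f\setminus\{0\}$ is a finite union of $C^s$ submanifolds $\mathcal M$, on each of which $f$ is $C^s$. Since $0\notin\mathcal M$, the map
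$$\Psi:\mathcal M\times(\mathbb S^p)^d\to\mathbb R^d,\qquad\Psi(Y,\mathbf D')=(D_1'\bullet Y,\dots,D_d'\bullet Y),$$
is a submersion. By the parametric transversality theorem [14, Chap. 3], $0$ is a regular value of $\Psi(\cdot,\mathbf D')$ for almost every $\mathbf D'$. Let $\mathcal N$ be the union of the finitely many exceptional sets. For $\mathbf D'\notin\mathcal N$ and every $\mathcal M$,
$$Y\in\mathcal M,\quad Y\perp\operatorname{span}\mathbf D'\quad\Longrightarrow\quad(T_Y\mathcal M)^\perp\cap\operatorname{span}\mathbf D'=\{0\}.\tag{10}$$

A minimizer of $q$ on $\Omega'$ exists by Theorem 2.1. Let $S_1,S_2$ be minimizers. Since $q$ is finite and continuous at $S'$, the subdifferential sum rule gives $Y\in\partial q(S_1)$ orthogonal to $\operatorname{span}\mathbf D'$. As $q(S_1)=q(S_2)$ and $Y\bullet S_1=Y\bullet S_2$, also $Y\in\partial q(S_2)$. Moreover $Y\neq0$, because $q(2S_1)=2^{-\alpha}q(S_1)<q(S_1)$.

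Thus $Y$ lies in some $\mathcal M$, and $S_1,S_2\in\partial f(Y)$. Both functions $Y'\mapsto f(Y')-S_j\bullet Y'$ attain their minimum on $\mathcal M$ at $Y$. Differentiating along $\mathcal M$ gives $S_1-S_2\perp T_Y\mathcal M$, and (10) yields $S_1=S_2$. The last assertion follows from Theorem 2.1. □

In linear programming the primal and dual limits are strictly complementary. In SDP this can fail for almost all data of the family above, even though strictly complementary solutions exist.

**Corollary 2.2** *Assume that $T=\varnothing$, the problem is not flat, and $d>rp$. If $q$ has a unique minimizer on $\Omega$, then $\operatorname{rank}X^c+\operatorname{rank}\hat S^*<n$.*

*Proof* Suppose that $S^*\succ0$. Choose $U\in\mathcal U$ with $q(S^*)=Q(U,S^*)$, and put $W=U(S^*)^{-1}$. Since $d>rp$, some nonzero $D\in\mathcal L_0$ satisfies $WD=0$. For small $\theta$ we have $S^*+\theta D\in\Omega$ and $U(S^*+\theta D)^{-1}=W$. Hence $q(S^*+\theta D)\le q(S^*)$, contradicting uniqueness. □

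We next show that the optimal sets place no restriction on the limit. Let $\Omega=(S^0+\mathcal L_0)\cap\mathbb S^p_+$ now be any compact set of this form, with $S^0\succ0$, and let $D_1,\dots,D_d$ be a basis of $\mathcal L_0$. Compactness gives $\mathcal L_0\cap\mathbb S^p_+=\{0\}$, so there is $Y\succ0$ orthogonal to $\mathcal L_0$.

Split $\{1,\dots,2p\}$ into halves $B$ and $N$. For $V\in\mathbb R^{p\times p}$, consider
$$(P_V)\quad\min\{S^0\bullet X_N:\ \operatorname{tr}X_B+2\operatorname{tr}(V^TX_{BN})=p,\ \ D_i\bullet X_N=0\ (i\le d),\ \ X\in\mathbb S^{2p}_+\}.$$

**Theorem 2.3** *The problems $(P_V)$ satisfy A1, A2 and strict complementarity. They all have the same primal optimal set, and their dual optimal set is $\{\hat S:S\in\Omega\}$. For every $S^\sharp\in\Omega$ there are arbitrarily small $V$ for which the dual central path of $(P_V)$, with $H=-I$, converges to $\hat S^\sharp$.*

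*Proof* The constraint matrices $A_V=\begin{pmatrix}I&V\\V^T&0\end{pmatrix}$ and $\hat D_i$ are independent. The matrix $\operatorname{diag}(I,Y)$ is strictly feasible, and $\hat S^0+\theta A_V\succ0$ for small $\theta>0$. The primal solutions are the matrices $\operatorname{diag}(X_B,0)\succeq0$ of trace $p$. A dual solution has zero $B$-block, so $A_V$ has coefficient zero in it. This proves the first two assertions.

For $H=-I$ we get $G=I$ and $\mathcal U=\{-V\}$. Take $V=\theta Y^{1/2}S^\sharp$ with any $\theta>0$. Then $V\neq0$, because $Y\bullet S^\sharp=Y\bullet S^0>0$.

Let $S\in\Omega$ and $S_\varepsilon=S+\varepsilon I$ with $0<\varepsilon\le1$. Corollary 2.1(ii) and the equality $Y\bullet S=Y\bullet S^\sharp$ give
$$\theta^{-2}q(S_\varepsilon)=Y\bullet(S^\sharp S_\varepsilon^{-1}S^\sharp)=Y\bullet S^\sharp-\varepsilon\operatorname{tr}Y+Y\bullet\big((S_\varepsilon-S^\sharp)S_\varepsilon^{-1}(S_\varepsilon-S^\sharp)\big).$$
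Since $\Omega$ is bounded, the last term is at least $c'\|S_\varepsilon-S^\sharp\|^2$ for a constant $c'>0$. For $S=S^\sharp$ it is at most $\varepsilon\operatorname{tr}Y$. Letting $\varepsilon\downarrow0$, we find that $q(S^\sharp)=\theta^2\,Y\bullet S^\sharp$ and
$$q(S)\ge q(S^\sharp)+c'\theta^2\|S-S^\sharp\|^2\qquad(S\in\Omega).$$
So $S^\sharp$ is the only minimizer, and Theorem 2.1 applies. □

*Example 2.1* We compute $q$ in a case without strict complementarity. Keep $S^0$ and the $D_i$ as in Theorem 2.3. Let $n=p+2$, $N=\{3,\dots,n\}$, $H=-I$, $a\in\mathbb R$ and $0\neq u\in\mathbb R^p$. Minimize $S^0\bullet X_N$ over $X\succeq0$ subject to
$$X_{11}+2aX_{12}=1,\qquad X_{22}+2X_{1N}u=0,\qquad D_i\bullet X_N=0\quad(i\le d).$$
Then A1 and A2 hold, $B=\{1\}$, $T=\{2\}$ and $G=1$. The elements of $\mathcal K$ have $K_{12}=-a$, $K_{22}=1+y$, $K_{1N}=yu^T$ and $K_{2N}=0$, with $y\in\mathbb R$. Writing $w=u^TS^{-1}u$, we obtain for $tS\succeq\ell I$
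$$\rho_\ell(tS)=\min_{y\ge\ell-1}\Big(\frac{a^2}{1+y}+\frac{y^2w}{t}\Big).$$
If $a\neq0$, then $(\alpha,\beta)=(1/3,0)$ and $q(S)=\frac32(2a^4w)^{1/3}$. If $a=0$, then $(\alpha,\beta)=(1,2)$ and $q(S)=w$.

## 3 Dual limits and generalized proximal point methods

We now apply the results of Sect. 2 to the proximal point method with the distance
$$\mathrm{KL}(X,Y)=X\bullet(\ln X-\ln Y)+\operatorname{tr}Y-\operatorname{tr}X.$$
Given a feasible $X_0\succ0$ and numbers $\lambda_k>0$ with $\sum_k\lambda_k^{-1}=\infty$, its primal and dual iterates are
$$X_{k+1}=\operatorname{argmin}\{C\bullet X+\lambda_k\mathrm{KL}(X,X_k):\ \mathcal AX=b,\ X\succ0\},\qquad S_k=\lambda_k(\ln X_k-\ln X_{k+1}).$$
Put $t_k=\sum_{j<k}\lambda_j^{-1}$, and define the weighted dual iterates by $\bar S_k=t_{k+1}^{-1}\sum_{j\le k}\lambda_j^{-1}S_j$.

Building on Iusem, Svaiter and da Cruz Neto [17], it is shown in [11, Theorem 3.3] that the paths (1) with $H=\ln X_0$ satisfy
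$$X_{k+1}=X(1/t_{k+1}),\qquad\bar S_k=S(1/t_{k+1}).\tag{11}$$
So Theorem 2.1 describes the limit of $\bar S_k$. The unweighted iterates have the same limit, as a routine consequence of definability. For linear programming, the approach to dual iterates through an associated path appears in da Cruz Neto et al. [8].

**Theorem 3.1** *Let $q$ be the selection function for $H=\ln X_0$. The sequences $\{\bar S_k\}$ and $\{S_k\}$ converge to the same matrix $\hat S^*$. This matrix does not depend on $\{\lambda_k\}$, and $S^*$ minimizes $q$ over $\Omega$.*

*Proof* The claims about $\bar S_k$ follow from (11) and Theorem 2.1. For $k\ge1$, (11) also gives
$$S_k=\frac{K(t_{k+1})-K(t_k)}{t_{k+1}-t_k}.$$
By o-minimality, $K(t)$ is differentiable for large $t$, and each entry of its derivative has a limit in $[-\infty,\infty]$. Since $K(t)/t\to\hat S^*$, l'Hôpital's rule shows that the derivative tends to $\hat S^*$. The mean value theorem, applied to each entry, gives $S_k\to\hat S^*$. □

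The starting point, on the other hand, can move the limit anywhere in the dual optimal set.

**Theorem 3.2** *Consider the problem $(P_V)$ of Theorem 2.3 with $V=0$. For every $S^\sharp\in\Omega$ there is a feasible $X_0\succ0$ from which $\{S_k\}$ and $\{\bar S_k\}$ converge to $\hat S^\sharp$.*

*Proof* Let $H$ have zero diagonal blocks and $H_{BN}=Y^{1/2}S^\sharp$. Then $G=I$ and $\mathcal U=\{-Y^{1/2}S^\sharp\}$. So $q$ is the function in the proof of Theorem 2.3, with $\theta=1$, and $S(\mu)\to\hat S^\sharp$.

Let $X_0$ minimize $h(X)-H\bullet X$ over the feasible set. By (F), $X_0\succ0$, and the Lagrange condition gives $\ln X_0\in H+\mathcal L$. Replacing $H$ by $\ln X_0$ in (1) leaves $X(\mu)$ unchanged and changes $S(\mu)$ by $O(\mu)$. The result follows from (11) and Theorem 3.1. □

## 4 Final remarks

Theorems 2.1 and 2.2 answer the question of [11] for almost all data in every family (9), with or without strict complementarity. For the remaining data, Theorem 2.1 confines the limit to the set of minimizers of $q$.

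In linear programming, with diagonal data and diagonal $H$, the problem is always flat. Minimizing $q$ is then the first step in the construction of the centroid. One might hope to break ties in every flat SDP in the same way, by maximizing the eigenvalues lexicographically. This rule is false. Take $H=-I$ and
$$\min\{X_{22}+5X_{33}+5X_{44}:\ X_{11}=1,\ X_{33}=X_{44},\ X_{22}=2X_{13},\ X\in\mathbb S^4_+\}.$$
This problem satisfies A1 and A2 and is flat. Its dual solutions are $\operatorname{diag}(0,1,5-z,5+z)$ with $|z|\le5$. The function $q$ is minimal for $|z|\le4$, and the lexicographic rule picks $z=0$.

However, $S(\mu)$ is block diagonal with blocks $\{1,3\}$, $\{2\}$ and $\{4\}$. Hence $X_{ii}(\mu)=e^{-1-S_{ii}(\mu)/\mu}$ for $i=2,4$. Feasibility gives $X_{44}=X_{33}\ge X_{13}^2=X_{22}^2/4$. In the limit this yields $5+z\le2$, so $z\neq0$.

A tie-breaking rule valid for all data remains to be found. It would also be useful to have a closed form for (6) when $T\neq\varnothing$, and to extend Theorem 2.1 to the other penalties considered in [5,16].

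## Appendix

We prove Lemma 2.1. Write $A=K_B$, $U=K_{BR}$ and $M=K_R$. If $B=\varnothing$, then $E(K)=\operatorname{tr}e^{-M}$ and the claims are immediate, so let $r\ge1$.

The concave function $Y\mapsto-K\bullet Y-h(Y)$ attains its maximum $\operatorname{tr}e^{-K}$ at $Y=e^{-K}$. Therefore
$$\delta\ge K\bullet(X^c-Y)+h(X^c)-h(Y)\qquad\text{for all }Y\succeq0.\tag{12}$$

*Proof of* (i). Taking $Y=\operatorname{diag}(e^{-A},e^{-M})$ in (12) gives
$$\delta\ge\phi(A)+\operatorname{tr}e^{-M},\qquad\phi(A)=G\bullet A+\operatorname{tr}e^{-A}+h(G).\tag{13}$$
The function $\phi$ is convex, and both $\phi$ and its gradient vanish at $-\ln G$. So $\phi\ge0$, and (i) follows.

*Proof of* (ii). The Hessian of $\phi$ is positive definite, since its eigenvalues are divided differences of the exponential function. Thus $\phi$ grows quadratically near $-\ln G$, and by convexity it is small only near that point. For small $\delta$, (13) therefore gives $\|A+\ln G\|\le c\sqrt\delta$.

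Put $\ell=\ln(1/\delta)$, so that $M\succeq\ell I$, and let $Q=Q(U,M)$. We may assume that $Q>0$. Set
$$\theta=\min\{1,Q^{-1/2}\},\qquad W=\theta UM^{-1},\qquad Y=\begin{pmatrix}I\\-W^T\end{pmatrix}G\begin{pmatrix}I&-W\end{pmatrix}.$$
Then $\|W\|^2\le\theta^2Q/(\ell\lambda_{\min}(G))$, which is at most $1$ for small $\delta$.

The nonzero eigenvalues of $Y$ are those of $G^{1/2}(I+WW^T)G^{1/2}$. Since $h$ is Lipschitz on compact subsets of $\mathbb S^r_{++}$, we get
$$h(Y)-h(X^c)\le c_1\theta^2Q/\ell,$$
with $c_1$ depending only on $G$. A direct computation gives
$$K\bullet(X^c-Y)=2\operatorname{tr}(U^TGW)-\operatorname{tr}(GWMW^T)=(2\theta-\theta^2)Q.$$
Using (12) and $\theta^2\le\theta$, we conclude that
$$\delta\ge(1-c_1/\ell)\,\theta Q=(1-c_1/\ell)\min\{Q,\sqrt Q\}.$$
For small $\delta$ this forces $Q<1$, and then $Q\le(1+2c_1/\ell)\delta$.

*Proof of* (iii). Now $A=-\ln G$. Let $\kappa=\|A\|$, $\ell_0=2\kappa+1$ and $\Delta=U(M-\kappa I)^{-1}U^T\succeq0$. By a Schur complement,
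$$K-\begin{pmatrix}A-\Delta&0\\0&\kappa I\end{pmatrix}=\begin{pmatrix}\Delta&U\\U^T&M-\kappa I\end{pmatrix}\succeq0.$$
Since $A-\Delta\preceq\kappa I$, Weyl's theorem shows that the $r$ smallest eigenvalues of $K$ are at least the corresponding eigenvalues of $A-\Delta$. By Cauchy interlacing, the $n-r$ largest eigenvalues of $K$ are at least the corresponding eigenvalues of $M$. Hence
$$\delta=\operatorname{tr}e^{-K}-\operatorname{tr}G\le\operatorname{tr}e^{\ln G+\Delta}-\operatorname{tr}G+\operatorname{tr}e^{-M}.\tag{14}$$

From $(M-\kappa I)^{-1}\preceq(1+2\kappa/\ell)M^{-1}$ we obtain
$$G\bullet\Delta\le(1+2\kappa/\ell)Q,\qquad\|\Delta\|\le2Q/\lambda_{\min}(G).$$
As $Q\le1$, the matrix $\Delta$ stays in a fixed bounded set. Taylor's formula then gives
$$\operatorname{tr}e^{\ln G+\Delta}-\operatorname{tr}G\le G\bullet\Delta+c_2\|\Delta\|^2,$$
with $c_2$ depending only on $G$. Substituting these bounds in (14) proves (iii). □
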